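# The Best Universal Weight for Local Polynomial Fits at Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Fan and Marron proposed the triangular weight as a universal choice for local polynomial fitting at an endpoint, whatever the degree $p$ of the fit and the order $\nu$ of the derivative. We determine how efficient a universal weight can be. Efficiency is measured against the asymptotic linear minimax risk over their Taylor class of order $p+1$, with $\nu$ fixed and $p\to\infty$. For every bounded nonincreasing weight with finite moments, the lower limit of the efficiency is at most $E_*^{2\nu+1}$, where $E_*\approx0.62$ is given explicitly. The bound is attained by $\exp(-t^{\alpha_*})$ with $\alpha_*\approx1.6$, and nearly attained by the Gaussian. Every compactly supported weight in this family, including the triangular one, has limit $(4/\pi^2)^{2\nu+1}$. In contrast, the degree-dependent weight $1/(1+t^{2p+3})$ has limiting efficiency one for every fixed $\nu$.

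## 1 Introduction

A local polynomial fit keeps its rate of convergence at the edge of the design without any modification (Fan and Gijbels, 1992). The constant in its risk depends on the weight function. Cheng, Fan and Marron (1993) asserted that the triangular weight $(1-t)_+$ is linear minimax at an endpoint over a Taylor class, for every degree and every derivative. Their calculation measures bias by a signed moment of the equivalent kernel, a criterion also studied by Sidorenko and Riedel (1993). The largest bias over the class is an absolute moment. Accordingly, the published version (Cheng, Fan and Marron, 1997) claims optimality in a weak sense, together with high efficiency in the ordinary minimax sense. The exact linear minimax estimator is that of Sacks and Ylvisaker (1978), which is defined implicitly and changes with the degree and the derivative. Armstrong and Kolesár (2020) compare standard weights with it at low degrees and find that little is lost.

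This article asks how far the idea of one weight for all degrees can be taken. For nonincreasing weights we give a sharp answer in the limit of high degree. Put

$$
E(\alpha)=\frac4{\pi^2}\Big(1-\frac1{2\alpha}\Big)^2\left(\frac{e\sqrt\pi\,\Gamma(\alpha+1)}{\Gamma(\alpha+\frac12)}\right)^{1/\alpha},\qquad E_*=\max_{\alpha>1/2}E(\alpha)\approx0.62. \tag{1}
$$

No fixed bounded nonincreasing weight with finite moments can keep its efficiency for the $\nu$th derivative above $E_*^{2\nu+1}+\epsilon$ at all large degrees. The weight $\exp(-t^\alpha)$ has limiting efficiency $E(\alpha)^{2\nu+1}$, so this constant is sharp. The triangular weight falls well short of it and does no better in the limit than the uniform weight. The loss comes from using one weight for all degrees: an explicit weight depending on the degree alone is efficient in the limit for every fixed derivative. Throughout, the sample size tends to infinity before the degree does.

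Section 2 recalls the maximum risk of a local polynomial fit. Section 3 treats the degree-dependent weight and evaluates the minimax constant. The bound for universal weights is in section 4. Section 5 shows that it is attained and compares familiar weights. Proofs are collected in the appendix.

Minimax estimation over Taylor classes goes back to Legostaeva and Shiryaev (1971). See Donoho (1994) for the general theory, and Gao (2018) for the endpoint problem under a bounded second derivative. We know of no earlier sharp bound on the cost of fixing the weight across degrees. Several of our tools are borrowed. We select unfavorable degrees by Pólya peaks (Edrei, 1965). Our approximating polynomials are suggested by the representation of an external field through Green functions in Buyarov and Rakhmanov (1999). The variance upper bound combines the weighted polynomial estimates of Mhaskar and Saff (1984) with a passage to entire functions, as in Lubinsky (2008) and Ganzburg (2021). Trigonometric products like those of section 3 occur in Kalyabin's (2004) inequalities on the half-line.

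## 2 Local Polynomial Smoothers at an Endpoint

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with regression function $m$, conditional variance $\sigma^2$ and design density $f_X$ on $[0,1]$. We assume

**(A1)** $f_X$ and $\sigma^2$ are bounded, and are positive and right continuous at $0$.

For $0\le\nu\le p$ write

$$
k=p+1,\qquad s=\frac{2\nu+1}{2k+1},\qquad r=1-s,\qquad c_\nu=\frac1{(2\nu+1)\,\nu!^4}.
$$

Let $P_{[\nu]}$ denote the coefficient of $t^\nu$ in a polynomial $P$. The Taylor class $\mathcal C_{p+1}$ consists of those $m$ for which $|m(x)-P(x)|\le Cx^k/k!$ for some $P$ of degree at most $p$. The target is $m^{(\nu)}(0)=\nu!P_{[\nu]}$. Integrals in $t$ are over $(0,\infty)$ unless indicated otherwise.

A *weight* is a bounded function $W\ge0$ on $(0,\infty)$ with $0<\int(1+t)^{2p+1}W<\infty$. The least squares fit of degree $p$ with weights $W(X_i/h)$ has equivalent kernel $K=bW$. Here $b$ is the polynomial of degree at most $p$ determined by

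$$
\int PK=P_{[\nu]}\qquad(\deg P\le p). \tag{2}
$$

Set

$$
B=\int t^k|K|,\qquad V=\int K^2,\qquad T_{\nu,p}(W)=B^{2s}V^r.
$$

The estimator $\sum w_iY_i$ is unbiased for polynomials of degree $p$, so its largest conditional bias is $(C/k!)\sum|w_i|X_i^k$. By the law of large numbers, as $h\to0$ and $nh\to\infty$ its largest conditional mean squared error is

$$
\nu!^2\left\{\Big(\frac{CB}{k!}\Big)^2h^{2(k-\nu)}+\frac{\sigma^2(0)V}{nf_X(0)h^{2\nu+1}}\right\}(1+o_P(1)).
$$

At the best bandwidth this is $\gamma_nT_{\nu,p}(W)(1+o_P(1))$, where

$$
\gamma_n=\nu!^2r^{-r}s^{-s}\Big(\frac C{k!}\Big)^{2s}\Big(\frac{\sigma^2(0)}{nf_X(0)}\Big)^r.
$$

The following benchmark is known. A short proof is included for completeness.

**Theorem 1** (Sacks and Ylvisaker, 1978; see also Armstrong and Kolesár, 2020) *The minimum $T^*_{\nu,p}=\min_WT_{\nu,p}(W)$ is attained by a compactly supported weight. Under (A1), the conditional minimax risk of linear estimators of $m^{(\nu)}(0)$ over $\mathcal C_{p+1}$ is $\gamma_nT^*_{\nu,p}(1+o_P(1))$.*

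We therefore define

$$
\mathrm{Eff}_{\nu,p}(W)=T^*_{\nu,p}/T_{\nu,p}(W).
$$

The corresponding ratio of sample sizes is $\mathrm{Eff}^{1/r}$. Since $r\to1$ for fixed $\nu$, the limits below are the same on either scale.

## 3 One Weight for All Derivatives

Let $q=2p+3$ and $\kappa=\pi/q$, and define

$$
W_p(t)=\frac1{1+t^q},\qquad
\Delta=\frac{\prod_{l=k-\nu}^{k+\nu}\sin\kappa l}{\prod_{l=1}^{\nu}\sin^2\kappa l},\qquad
L_{\nu,p}=4^{-s}\Delta^2\Big(\frac r{\kappa\sin\pi s}\Big)^r.
$$

**Theorem 2** *For all $0\le\nu\le p$,*

$$
L_{\nu,p}\le T^*_{\nu,p}\le T_{\nu,p}(W_p)\le q^{4s}L_{\nu,p}.
$$

*Consequently, for fixed $\nu$ and $p\to\infty$, we have $\mathrm{Eff}_{\nu,p}(W_p)\to1$ and*

$$
T^*_{\nu,p}\sim c_\nu\,(4k^2/\pi^2)^{2\nu+1}. \tag{3}
$$

**Remark 3.1.** The same inequalities give $\mathrm{Eff}_{\nu,p}(W_p)\to1$ whenever $\nu=o(p/\log p)$. The weight does not depend on $\nu$, although the best bandwidth does.

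## 4 A Lower Bound for Universal Weights

**Definition 1** *A universal weight is a bounded nonincreasing function $W\ge0$ on $(0,\infty)$, not identically zero, with all moments finite. It does not depend on $p$.*

The uniform, triangular, Epanechnikov, tricube and Gaussian weights are examples. Multiplying $W$ or its argument by a positive constant leaves $T_{\nu,p}$ unchanged, so we assume $W(0+)=1$ and $W(1)>0$.

Fix such a $W$ and fix $\nu$. Write $B_k,V_k$ for $B,V$ at degree $k-1$. The letter $A$ denotes constants independent of $k$, which may change from line to line. For $k\ge\nu+2$ define the *reach* of the weight by

$$
\ell_k=\sup_{t>0}\;t\,W(t)^{1/(2k-\nu)}.
$$

It is positive, finite and nondecreasing in $k$. The first lemma shows that a long reach forces a large bias.

**Lemma 1** *For $k\ge\nu+2$,*

$$
k^{-A}\le V_k\le\int b^2W\le k^A,\qquad B_k^2\ge k^{-A}\ell_k^{\,2k-\nu}.
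$$

The second shows that a short reach, at all degrees comparable to $k$, forces a large variance. Extend (1) by setting $E(\infty)=4/\pi^2$, and $E(\alpha)=0$ for $\alpha\le\frac12$.

**Lemma 2** *Let $0\le\rho<\infty$. Suppose that, as $k\to\infty$ through some infinite set, $\log\ell_k=O(\log k)$ and*

$$
\limsup\ \ell_{\lfloor\lambda k\rfloor}/\ell_k\le\lambda^\rho\quad\text{for every }\lambda>0. \tag{4}
$$

*Then, through the same set and with the convention $1/0=\infty$,*

$$
\liminf\frac{V_k}{c_\nu(k^2/\ell_k)^{2\nu+1}}\ge\Big(\frac4{\pi^2E(1/\rho)}\Big)^{2\nu+1}.
$$

Every positive nondecreasing sequence of polynomial growth satisfies (4) along a subsequence, for some $\rho$. Thus the main result needs no regularity of the tail of $W$.

**Theorem 3** *For every universal weight $W$ and every fixed $\nu\ge0$,*

$$
\liminf_{p\to\infty}\mathrm{Eff}_{\nu,p}(W)\le E_*^{\,2\nu+1}.
$$

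*The maximum in (1) is attained at a unique $\alpha_*$, with $1.5<\alpha_*<1.7$ and $0.6219<E_*<0.6229$.*

**Remark 4.1.** In particular, $\inf_{\nu\le p}\mathrm{Eff}_{\nu,p}(W)=0$ for every universal weight. Admitting nonlinear estimators to the benchmark can only lower the efficiency, so the bound holds for that comparison too.

**Remark 4.2.** Our proof needs monotonicity. We do not know whether a highly irregular fixed weight can exceed the bound.

## 5 Relative Efficiency

The next theorem shows that Theorem 3 cannot be improved.

**Theorem 4** *Let $W$ be a universal weight, fix $\nu$, and let $p\to\infty$.*

*(i) If $-\log W(t)\sim ct^\alpha$ as $t\to\infty$, with $c,\alpha>0$, then $\mathrm{Eff}_{\nu,p}(W)\to E(\alpha)^{2\nu+1}$. In particular, $\exp(-t^{\alpha_*})$ attains the bound of Theorem 3 for every $\nu$.*

*(ii) If $W$ has compact support, then $\mathrm{Eff}_{\nu,p}(W)\to(4/\pi^2)^{2\nu+1}$.*

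The limiting efficiencies are as follows.

| Weight | $\nu=0$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|
| Triangular, uniform, Epanechnikov | 0.405 | 0.067 | 0.011 |
| Exponential | 0.551 | 0.167 | 0.051 |
| Gaussian | 0.614 | 0.231 | 0.087 |
| $\exp(-t^{1.6})$ | 0.622 | 0.241 | 0.093 |
| $1/(1+t^{2p+3})$, not universal | 1 | 1 | 1 |

**Remark 5.1.** The signed moment criterion ranks the triangular weight above the Gaussian. For maximum risk the order is reversed already at $p=1$, $\nu=0$. Direct integration gives $T^{1/r}=V\sqrt B\approx2.08$ for the triangular weight and $2.03$ for the Gaussian.

A universal weight can be efficient at degrees that are far enough apart. Hence the lower limit in Theorem 3 cannot be replaced by an upper limit.

**Theorem 5** *There is a universal weight $W$ such that $\limsup_{p\to\infty}\mathrm{Eff}_{\nu,p}(W)=1$ for every $\nu$.*

## APPENDIX

### I. Proof of Theorem 1

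The function $\frac12\int(|b|-t^k)_+^2-b_{[\nu]}$ is coercive on polynomials of degree at most $p$. Let $b$ minimize it. Stationarity says that $K=\operatorname{sgn}(b)(|b|-t^k)_+$ satisfies (2). Thus $K$ is the equivalent kernel of the compactly supported weight $(1-t^k/|b|)_+$, and $b_{[\nu]}=\int bK=V+B$. Comparing $b$ with $\lambda^kb(t/\lambda)$ near $\lambda=1$ gives $V=rb_{[\nu]}$, and hence $B=sb_{[\nu]}$.

Since $|K-b|\le t^k$, the function $m(x)=(C/k!)\lambda^kK(x/\lambda)$ lies in $\mathcal C_{p+1}$. By Cauchy–Schwarz, the conditional risk of any linear estimator at $m$ is at least

$$
\frac{m^{(\nu)}(0)^2}{1+\sum_im^2(X_i)/\sigma^2(X_i)}.
$$

Choose $\lambda$ so that $nf_X(0)\sigma^{-2}(0)\int m^2=r/s$. The bound becomes $\gamma_nB^{2s}V^r(1+o_P(1))$. It applies to every local polynomial fit and is attained by the weight just constructed. ∎

### II. Proof of Theorem 2

Let $F(z)=\int K(t)t^z\,dt$. Then $F(j)=\delta_{j\nu}$ for $0\le j<k$, and $|F(k+iy)|\le B$. Plancherel's theorem gives

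$$
\int K^2t^{2x+1}\,dt=\frac1{2\pi}\int_{\mathbb R}|F(x+iy)|^2\,dy. \tag{5}
$$

On the strip $-\frac12\le\operatorname{Re}z\le k$ define

$$
\phi_j(z)=\frac{\sin\kappa(z-j)}{\sin\kappa(z+j+1)}\quad(0\le j<k),\qquad \Phi=\prod_{j\ne\nu}\phi_j,\qquad S(z)=\sin\kappa(z+\nu+1).
$$

Each $\phi_j$ is analytic on the strip and has one simple zero there, at $j$. Its modulus equals one on both edges and tends to one at infinity. Collecting factors gives $|S(\nu)/\Phi(\nu)|=\Delta$. The Poisson kernels of the left and right edges at the point $\nu$ are

$$
\omega_-(y)=\frac{\sin\pi s}{2q\,|S(-\frac12+iy)|^2},\qquad \omega_+(y)=\frac{\sin\pi s}{2q\,|S(k+iy)|^2}.
$$

Equivalently, $\omega_\mp=q^{-1}\sin\pi s/(\cosh2\kappa y\mp\cos\pi s)$. Their masses are $r$ and $s$ respectively.

*Lower bound.* Take the optimal kernel of part I, which is bounded and compactly supported. Then $F/\Phi$ is bounded and analytic on the strip, while $\log|S|$ is harmonic with linear growth. Therefore

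$$
\log\Delta^2\le\int\omega_-\log|FS|^2(-\tfrac12+iy)\,dy+\int\omega_+\log|FS|^2(k+iy)\,dy.
$$

By Jensen's inequality and (5), the first term is at most $r\log(\kappa V\sin(\pi s)/r)$. Since $|\sinh\kappa y|\le|S|\le\cosh\kappa y$, the second is at most

$$
s\log B^2+\frac{\sin\pi s}{2\pi}\int_{\mathbb R}\frac{\log\cosh^2u}{\sinh^2u}\,du\le s\log(4B^2).
$$

Here the integral equals $4\log2$, by integration by parts. Rearranging gives $T^*_{\nu,p}\ge L_{\nu,p}$.

*Upper bound.* For $K=bW_p$, the beta integral gives

$$
F(z)=\sum_{j<k}\frac{\kappa\,b_{[j]}}{\sin\kappa(z+j+1)},\qquad-1<\operatorname{Re}z<k+1.
$$

Hence $e^{i(k-1)\kappa z}F(z)\prod_j\sin\kappa(z+j+1)$ is a polynomial of degree at most $k-1$ in $e^{2i\kappa z}$. The $k-1$ zeros $z=j\ne\nu$ determine it up to a constant. Using $F(\nu)=1$, we obtain

$$
F=\pm\Delta\,\frac{\Phi}{S}=\pm\Delta\,\frac{\prod_{j<k}\phi_j(z)}{\sin\kappa(z-\nu)}.
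$$

Put $\Lambda=\Delta^2/(\kappa\sin\pi s)$. By (5) and the masses of $\omega_\mp$, we have $V=r\Lambda$ and $\int K^2t^q=s\Lambda$. In particular, $\int K^2t^{2k}\le\Lambda$.

On the line $z=k+\frac12+iy$ the moduli telescope:

$$
\prod_{j<k}|\phi_j(z)|=\frac{\cosh\kappa y}{|\sin\kappa(\frac12+iy)|}\le\frac1{\sin(\kappa/2)}\le q.
$$

On this line we also have $|\sin\kappa(z-\nu)|\ge|\sin\kappa(k-\nu+iy)|$. Thus $|F(z)|\le q|F(k+iy)|$, and $\int K^2t^{2k+2}\le q^2s\Lambda$. Cauchy–Schwarz and $\sin\pi s\ge2/q$ now give

$$
B^2\le\frac\pi2\int K^2t^{2k}(1+t^2)\le\frac\pi2q^2\Lambda\le\frac{q^4\Delta^2}4.
$$

So $B^{2s}V^r\le q^{4s}L_{\nu,p}$. For fixed $\nu$ we have $\Delta\sim\kappa^{-2\nu}/\nu!^2$ and $\sin\pi s\sim(2\nu+1)\kappa$, which yield (3). ∎

### III. Proof of Lemma 1

We use Markov's inequality and its immediate consequence: for a polynomial $P$ of degree at most $N$,

$$
\max_{[0,d]}|P'|\le\frac{2N^2}d\max_{[0,d]}|P|,\qquad\max_{[0,d]}|P|\le\frac{8N^2}d\int_0^d|P|. \tag{6}
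$$

Let $\Lambda_k=\int b^2W=b_{[\nu]}$ and $I_k=\int_0^1t^{\nu+1}b^2W^2$. Since $W\le1$, we have $I_k\le V_k\le\Lambda_k$. By (2), $\Lambda_k$ is the maximum of $P_{[\nu]}^2$ subject to $\int P^2W\le1$ and $\deg P<k$. It is therefore positive and nondecreasing in $k$.

The coefficient of $t^{2\nu+1}$ in $t^{\nu+1}b$ is $\Lambda_k$. So (6), Cauchy–Schwarz and $W(1)>0$ give $\Lambda_k^2\le k^AI_k$. It follows that

$$
k^{-A}\le I_k\le V_k\le\Lambda_k\le k^A. \tag{7}
$$

For the bias, fix $t_0\ge1$ with $W(t_0)>0$, and put

$$
\eta=t_0/k^2,\qquad\Theta(t)=\{(t-t_0)^2+\eta^2\}^{\nu+1},\qquad\psi(t)=t^{\nu+1-k}b(t).
$$

Let $M$ be the maximum of $|\psi|$ on the complex disc $|\zeta-t_0|\le3\eta/2$. We bound $M$ from below and from above.

Let $R$ be the sum of the principal parts of $\psi/\Theta$ at $t_0\pm i\eta$. The function $t^{\nu+1}b/\Theta-t^kR$ has no poles, is $O(t^{k-1})$ at infinity, and is $O(t^{\nu+1})$ at zero. It is thus a polynomial of degree at most $p$ whose $\nu$th coefficient vanishes. By (2),

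$$
\frac{I_k}{(2t_0^2)^{\nu+1}}\le\int\frac{t^{\nu+1}b^2W}{\Theta}=\int t^kRK\le B_k\sup_{\mathbb R}|R|.
$$

For real $t$ we have

$$
R(t)=\frac1{2\pi i}\oint\frac{\psi(\zeta)\,d\zeta}{\Theta(\zeta)(t-\zeta)},
$$

the integral being over the two circles of radius $\eta/2$ about $t_0\pm i\eta$. On these circles $|t-\zeta|\ge\eta/2$ and $|\Theta|\ge(\eta^2/2)^{\nu+1}$. Hence $|R(t)|\le2M(2/\eta^2)^{\nu+1}$. With (7) this gives

$$
MB_k\ge k^{-A}, \tag{8}
$$

where $A$ does not depend on $t_0$.

Next write $\psi(\zeta)=\zeta^{\nu+1-2k}\Pi(\zeta)$, where $\Pi=t^kb$ has degree less than $2k$. On the disc, $|\zeta|^{\nu+1-2k}\le At_0^{\nu+1-2k}$. Taylor expansion at $t_0$, inequalities (6) and the monotonicity of $W$ give

$$
|\Pi(\zeta)|\le e^{12}\max_{[0,t_0]}|\Pi|\le\frac{Ak^2}{t_0}\int_0^{t_0}t^k|b|\le\frac{Ak^2B_k}{t_0W(t_0)}.
$$

Combining this with (8) yields $t_0^{2k-\nu}W(t_0)\le k^AB_k^2$. The case $t_0=1$ shows that $1\le k^AB_k^2$, so the inequality extends to $t_0<1$. Take the supremum over $t_0$. ∎

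### IV. Proof of Lemma 2

The Hankel transform

$$
\mathcal HK(u)=\int K(t)J_0(2\sqrt{ut})\,dt
$$

is an isometry of $L^2(0,\infty)$ and is its own inverse. The coefficient of $t^\nu$ in $J_0(2\sqrt{ut})$ is $(-u)^\nu/\nu!^2$, and

$$
\int_0^U(u^\nu/\nu!^2)^2\,du=c_\nu U^{2\nu+1}. \tag{9}
$$

We will show that (2) forces $\mathcal HK(u)$ to be close to this coefficient on a long interval. Let $g(x)=\operatorname{arccosh}|x|$ for $|x|\ge1$, and $g(x)=0$ otherwise.

**Lemma 3** *Let $0<\xi<1$. There is $c>0$ such that, for all large $N$ and all real $w$ with $|w|\le\xi N$, the partial sum $S_w$ of degree $N$ of the Chebyshev series of $e^{iwz}$ satisfies*

$$
|e^{iwx}-S_w(x)|\le e^{-cN+Ng(x)}\quad(x\in\mathbb R),\qquad|e^{iwz}-S_w(z)|\le e^{-cN}\quad(z\in\mathbb C,\ |z|\le1/N).
$$

*Proof.* Choose $\theta>0$ with $\xi'=\xi\sinh(\theta)/\theta<1$. Shifting the contour in the Fourier coefficients of $e^{iw\cos\varphi}$ by $0$ or by $i\theta$ bounds the $j$th Chebyshev coefficient by $2e^{-\theta(j-\xi'N)_+}$. The $j$th Chebyshev polynomial is bounded by $e^{jg(x)}$ on the real line and by $e^{j|z|}$ in the plane. Summing over $j>N$ proves the second claim, and proves the first when $g(x)\le\theta/2$.

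If $g(x)>\theta/2$, then for $j\le N$,

$$
jg(x)-\theta(j-\xi'N)_+\le Ng(x)-(1-\xi')N\theta/2.
$$

Also $|e^{iwx}|=1\le e^{Ng(x)-N\theta/2}$. Bounding $S_w(x)$ and $e^{iwx}$ separately finishes the proof. ∎

All limits in the rest of this part are taken through the set in Lemma 2.

*Step 1: decay of the weight.* By definition, $W(t)\le(\ell_j/t)^{2j-\nu}$. Taking $j=\lfloor\lambda k\rfloor$ and using (4), we get for each $x>0$

$$
\limsup\frac1{4k}\log W(\ell_kx^2)\le-Q(x),\qquad Q(x)=\sup_{\lambda>0}\Big(\lambda\log x-\frac\rho2\lambda\log\lambda\Big). \tag{10}
$$

If $\rho>0$, put $\beta=2/\rho$, so that $Q(x)=x^\beta/(e\beta)$. Define

$$
\chi_\beta=\int_0^1\frac{v^{\beta-1}\,dv}{\sqrt{1-v^2}}=\frac{\sqrt\pi\,\Gamma(\beta/2)}{2\Gamma((\beta+1)/2)},\qquad a(\tau)=(e\beta\chi_\beta\tau)^{1/\beta}.
$$

The substitution $v=a(\tau)/x$ and integration by parts give $\int_0^\infty g(x/a(\tau))\,d\tau=Q(x)$. If $\rho=0$, then $Q$ is zero on $(0,1]$ and infinite beyond, and we put $a(\tau)=1$. In both cases

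$$
\int_0^1g(x/a(\tau))\,d\tau\le Q(x),\qquad D:=\int_0^1\frac{d\tau}{a(\tau)}=\Big(\frac4{\pi^2E(1/\rho)}\Big)^{1/2}. \tag{11}
$$

Indeed, $D^2=(1-\rho/2)^{-2}(e\beta\chi_\beta)^{-\rho}$ for $0<\rho<2$, and $D=\infty$ for $\rho\ge2$.

Fix $0<D'<D$. Choose an integer $H$ and $\xi<1$ such that the numbers $a_l=a(l/H)$ satisfy $(\xi/H)\sum_{l=1}^Ha_l^{-1}>D'$. Since $a$ is nondecreasing,

$$
G(x):=\frac1H\sum_{l=1}^Hg(x/a_l)\le Q(x).
$$

We claim that

$$
\int\exp\{4kG(\sqrt{t/\ell_k})\}\,W(t)\,dt\le e^{o(k)}. \tag{12}
$$

Substitute $t=\ell_kx^2$ and recall that $\ell_k\le k^A$. The function $G$ is continuous, $G(0)=0$, and $W\le1$ is nonincreasing. Applying (10) on a fine finite grid therefore gives $e^{4kG(x)}W(\ell_kx^2)\le e^{o(k)}$ uniformly on bounded intervals. For large $x$ we have $G(x)\le\log(Ax)$. Also (4) with $\lambda=2$ gives $W(\ell_kx^2)\le(A/x^2)^{4k-\nu}$. So the integral beyond a sufficiently large fixed $x$ tends to zero. This proves (12).

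*Step 2: approximation.* Let $N=\lfloor2p/H\rfloor$. For $|w|\le2kD'$, write $w=\sum_lw_l$ with $w_l$ proportional to $1/a_l$. Then $|w_l|a_l\le\xi N$ for large $k$. The product $\prod_lS_{w_la_l}(x/a_l)$ has degree at most $2p$. By Lemma 3 it differs from $e^{iwx}$ by at most

$$
\prod_l\big(1+e^{-cN+Ng(x/a_l)}\big)-1\le2^He^{-cN+2kG(x)}
$$

on the real line, and by $O(e^{-cN})$ on the complex disc $|x|\le a_1/N$.

Now average using $J_0(wx)=\pi^{-1}\int_0^\pi e^{iwx\cos\varphi}d\varphi$, take even parts, and put $t=\ell_kx^2$. For each $0\le u\le U:=(kD')^2/\ell_k$ we obtain a polynomial $P_u$ of degree at most $p$ with

$$
|J_0(2\sqrt{ut})-P_u(t)|\le\exp\{-c'k+2kG(\sqrt{t/\ell_k})\},\qquad\big|(P_u)_{[\nu]}-(-u)^\nu/\nu!^2\big|\le e^{-c'k}.
$$

Here $c'>0$ is independent of $u$ and of large $k$. The second inequality is Cauchy's estimate on the disc, which loses only a power of $k$.

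*Step 3: the variance.* Integrate $J_0(2\sqrt{ut})-P_u(t)$ against $K=bW$. By (2), Cauchy–Schwarz, (7) and (12),

$$
|\mathcal HK(u)-(-u)^\nu/\nu!^2|\le e^{-c'k+o(k)}
$$

uniformly on $[0,U]$. Since $k^{-A}\le U\le k^A$, the isometry and (9) give $V_k\ge(1-o(1))c_\nu U^{2\nu+1}$. Let $D'\uparrow D$ and use (11). ∎

### V. Proof of Theorem 3

Let $\rho=\limsup\log\ell_k/\log k\in[0,\infty]$. If $\rho=\infty$, Lemma 1 shows that $T_{\nu,p}(W)$ exceeds every power of $k$ along a subsequence. By (3), the lower limit of the efficiency is then zero.

Suppose $\rho<\infty$. Then $\log\ell_k=O(\log k)$, and $s=O(1/k)$. Lemma 1 therefore gives

$$
T_{\nu,p}(W)=B_k^{2s}V_k^{1-s}\ge(1-o(1))\,\ell_k^{2\nu+1}V_k. \tag{13}
$$

For $\epsilon>0$, the sequence $\ell_jj^{-\rho+\epsilon}$ is unbounded, while $\ell_jj^{-\rho-\epsilon}\to0$. Take an arbitrarily large index $k_0$ at which the first sequence exceeds all its earlier values. Let $k$ maximize the second over $j\ge k_0$. Considering $j<k_0$ and $j\ge k_0$ separately, we find

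$$
\ell_j/\ell_k\le\max\{(j/k)^{\rho-\epsilon},(j/k)^{\rho+\epsilon}\}\qquad\text{for all }j\ge\nu+2.
$$

Letting $\epsilon\to0$ and $k_0\to\infty$ produces an infinite set on which (4) holds. Along it, (3), (13) and Lemma 2 give

$$
\limsup\mathrm{Eff}_{\nu,p}(W)\le E(1/\rho)^{2\nu+1}. \tag{14}
$$

It remains to maximize $E$. For $0<\rho<2$,

$$
\log\{\pi^2E(1/\rho)/4\}=2\log(1-\rho/2)+\rho+\rho\,\varphi(1/\rho),\qquad\varphi(\alpha)=\log\frac{\sqrt\pi\,\Gamma(\alpha+1)}{\Gamma(\alpha+\frac12)}.
$$

The trigamma function is decreasing, so $\varphi$ is concave, and hence so is $\rho\varphi(1/\rho)$. The whole expression is thus strictly concave in $\rho$, and it tends to $0$ as $\rho\to0$. To five decimals, its values at $1/\rho=1.5,\ 1.6,\ 1.7$ are $0.42710,\ 0.42833,\ 0.42706$. This locates the unique maximizer. Extending the two chords bounds the maximum by $0.42979$, and the stated bounds on $E_*$ follow. ∎

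### VI. Proofs of Theorems 4 and 5

For a weight $W\le1$, put $\Lambda_k=\int b^2W$ and $\mu_k=\int t^{2k}W$. Then $V\le\Lambda_k$ and $B^2\le\Lambda_k\mu_k$, so

$$
T_{\nu,p}(W)\le\Lambda_k\,\mu_k^{\,s}. \tag{15}
$$

To bound $\Lambda_k$ we use the harmonic measure of the complement of $[-a,a]$ at the point $iy$, $y>0$. Its density is

$$
\omega_{a,y}(x)=\frac{y\sqrt{a^2+y^2}}{\pi(x^2+y^2)\sqrt{a^2-x^2}},\qquad|x|<a. \tag{16}
$$

**Lemma 4** *Let the fit of degree $k-1$ use a weight $U_k\le1$. Assume that these weights agree on a fixed interval $(0,\delta)$ and have limit one at zero. Let $\Omega_k\to\infty$ and $a_k\Omega_k\to\infty$. Suppose that for every fixed $v>0$, with $y=v/\Omega_k$,*

$$
\limsup\Big\{\frac{4ky}{a_k}+\int\omega_{a_k,y}(x)\log\frac1{U_k(x^2)}\,dx\Big\}\le2v+A, \tag{17}
$$

*where $A$ does not depend on $v$. Then $\Lambda_k\le(1+o(1))\,c_\nu(\Omega_k^2/4)^{2\nu+1}$.*

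*Proof.* Drop the subscripts on $a,\Omega,\Lambda,\omega$. The polynomial $Z(x)=xb(x^2)^2/\Lambda$ has degree less than $4k$, and $\int_{\mathbb R}|Z(x)|U_k(x^2)\,dx=1$. The maximum principle outside $[-a,a]$ gives

$$
\log|Z(iy)|\le4k\operatorname{arcsinh}(y/a)+\int\omega\log|Z|.
$$

Jensen's inequality gives $\int\omega\log\{|Z|U_k(x^2)/\omega\}\le0$. Hence

$$
\log|Z(iy)|\le\frac{4ky}a+\int\omega\log\frac1{U_k(x^2)}+\int\omega\log\omega. \tag{18}
$$

For $y\le a$, (16) shows that $\omega(x)\le\min(1/y,\ y/x^2)(1-x^2/a^2)^{-1/2}$. Use the first bound inside the logarithm, and the second to integrate $-\log(1-x^2/a^2)$. This gives $\int\omega\log\omega\le\log(1/y)+A$.

Define $f_k(z)=b(z^2/\Omega^2)/(\Omega\sqrt\Lambda)$. Then $v^2|f_k(iv)|^2=y|Z(iy)|$, so (17) and (18) give

$$
\limsup v^2|f_k(iv)|^2\le Ae^{2v}\qquad(v>0).
$$

We have $b=\sum_{j<k}(\pi_j)_{[\nu]}\pi_j$, where the $\pi_j$ are the orthonormal polynomials of $U_k$. Their zeros are positive, so the coefficients of $b$ alternate in sign. Consequently $|f_k(z)|\le|f_k(i|z|)|$.

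It follows that the $f_k$ form a normal family, and that every limit $f$ is even and entire with $|f(z)|\le Ae^{|z|}$. Since $\int f_k(\sqrt t)^2U_k(t/\Omega^2)\,dt=1$, Fatou's lemma gives $\int f(\sqrt t)^2dt\le1$.

The Paley–Wiener theorem for radial functions in the plane (Stein and Weiss, 1971, Chapter III, section 4) says that, for such an $f$, the Hankel transform $\widetilde f$ of $f(\sqrt t)$ vanishes for $u>1/4$. Thus

$$
f(\sqrt t)=\int_0^{1/4}\widetilde f(u)J_0(2\sqrt{ut})\,du,\qquad\int\widetilde f^{\,2}\le1.
$$

By Cauchy–Schwarz and (9), the squared coefficient of $z^{2\nu}$ in $f$ is at most $c_\nu4^{-2\nu-1}$. The corresponding quantity for $f_k$ is $\Lambda/\Omega^{4\nu+2}$. ∎

*Proof of Theorem 4(i).* Rescale so that $c=1$, and put $\rho=1/\alpha$, $\beta=2\alpha$. Comparison of $W$ with multiples of $\exp\{-(1\pm\epsilon)t^\alpha\}$, together with Stirling's formula, gives

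$$
\ell_k\sim\mu_k^{1/(2k+1)}\sim\{2k/(e\alpha)\}^\rho.
$$

So (4), and therefore (14), holds along the full sequence. This settles the case $\alpha\le\frac12$.

For $\alpha>\frac12$, take $U_k=W$ and $a=(4k\chi_\beta)^{1/\beta}$. We have $\log(1/W(x^2))\le A+(1+\epsilon)|x|^\beta$. Replace $x^2+y^2$ by $x^2$ in (16), and use $\chi_{\beta-1}\chi_\beta=\pi/\{2(\beta-1)\}$. When $y/a\to0$, this gives

$$
\int|x|^\beta\omega_{a,y}\le(1+o(1))\frac2\pi\,y\,a^{\beta-1}\chi_{\beta-1}=(1+o(1))\frac{4ky}{a(\beta-1)}.
$$

Thus (17) holds with $\Omega=(1+\epsilon)\,2k\beta/\{a(\beta-1)\}$, which tends to infinity. Moreover,

$$
\frac{\ell_k\Omega^2}4\sim\frac{(1+\epsilon)^2k^2}{(1-\rho/2)^2(e\beta\chi_\beta)^\rho}=(1+\epsilon)^2\frac{4k^2}{\pi^2E(\alpha)}.
$$

Apply Lemma 4, (15) and (3), and let $\epsilon\to0$. We obtain $\liminf\mathrm{Eff}_{\nu,p}(W)\ge E(\alpha)^{2\nu+1}$. ∎

*Proof of Theorem 4(ii).* Let $d$ be the right end of the support. Both $\ell_k$ and $\mu_k^{1/(2k+1)}$ tend to $d$, so (14) holds along the full sequence with $\rho=0$.

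For fixed $a<\sqrt d$, the function $\log(1/W(x^2))$ is bounded on $[-a,a]$. Hence (17) holds with $\Omega=2k/a$, and

$$
T_{\nu,p}(W)\le(1+o(1))\,c_\nu(k^2d/a^2)^{2\nu+1}.
$$

Let $a\uparrow\sqrt d$ and use (3). ∎

*Proof of Theorem 5.* Let $U$ be a universal weight with $U(0+)=1$ and $U(d)>0$, vanishing beyond $d$. For $R>1$, extend it by

$$
U_k(t)=U(t)+U(d)(d/t)^{2k}I_{(d,Rd]}(t).
$$

This is a weight of the same kind, with $\mu_k\le Rd^{2k+1}$. Take $a=\sqrt{Rd}$. On $[-a,a]$ we have $\log(1/U_k(x^2))\le A+4k\log^+(|x|/\sqrt d)$. By (16), condition (17) holds with $\Omega=2k\delta_R/\sqrt d$, where

$$
\delta_R=\frac1{\sqrt R}+\frac2\pi\int_1^{\sqrt R}\frac{\log x\,dx}{x^2\sqrt{1-x^2/R}}\longrightarrow\frac2\pi\qquad(R\to\infty).
$$

Lemma 4, (15) and (3) give, for each $\nu$,

$$
\liminf_{k\to\infty}\mathrm{Eff}_{\nu,k-1}(U_k)\ge\{2/(\pi\delta_R)\}^{4\nu+2}. \tag{19}
$$

For fixed $R$, every moment of $U_k-U$ tends to zero as $k\to\infty$. Also, on weights bounded by one, each $\mathrm{Eff}_{\nu,k-1}$ is continuous in the norm $\|W\|_k=\int(1+t)^{2k}|W|$.

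Start with $W^{(0)}=I_{(0,1]}$, $k_0=1$ and $\epsilon_0=1$. At stage $i\ge1$, apply the extension to $U=W^{(i-1)}$. By (19), we can choose first $R$ and then $k_i>k_{i-1}$ so that $W^{(i)}=U_{k_i}$ satisfies

$$
\mathrm{Eff}_{\nu,k_i-1}(W^{(i)})>1-1/i\quad(\nu\le i),\qquad\|W^{(i)}-W^{(i-1)}\|_{k_{i-1}}\le2^{-i}\epsilon_{i-1}.
$$

Then choose $0<\epsilon_i\le\epsilon_{i-1}$ so that these efficiency inequalities persist for all weights bounded by one within $\|\cdot\|_{k_i}$-distance $\epsilon_i$ of $W^{(i)}$.

The increasing limit $W=\lim W^{(i)}$ is nonincreasing in $t$ and bounded by one. It satisfies $\|W-W^{(i)}\|_{k_i}\le\epsilon_i$ for every $i$. It therefore has finite moments, and $\mathrm{Eff}_{\nu,k_i-1}(W)>1-1/i$ for all $i\ge\max(\nu,1)$. ∎
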